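# Near-optimal search algorithms for causal DAGs with bounded size interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive recovery of a causal DAG on $n$ vertices from its essential graph, using interventions on at most $k$ vertices each. Choo, Shiragur and Bhattacharyya gave an algorithm that uses $O(\log n\cdot\log k)$ times the verification number of the DAG, and $O(\log n)$ times it when $k=1$. On some essential graphs, their algorithm is a factor $\Omega(\log n)$ worse than the best strategy.

We give algorithms that are close to the best strategy on *every* essential graph and for *every* $k$. The first is randomized, runs in polynomial time, and is within a factor $O((\log\log n)^2)$ of the best randomized strategy. Its analysis rests on a new lower bound built from nested packings of subgraphs. The second is deterministic, runs in quasi-polynomial time, and is within a constant factor of the best deterministic strategy.

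## 1 Introduction

Observational data identifies a causal DAG $G^*$ only up to its Markov equivalence class $[G^*]$, which is represented by the essential graph $\mathcal E(G^*)$. The remaining edge directions have to be learnt from experiments, and one wants to run few of them. As in [CSB22], we assume causal sufficiency, faithfulness and ideal interventions.

The usual benchmark is the verification number $\nu_k(G^*)$: the fewest interventions of size at most $k$ that orient $\mathcal E(G^*)$ when $G^*$ is known in advance. The search theorem of [CSB22] achieves $O(\log n\cdot\nu_1(G^*))$ for $k=1$ and $O(\log n\cdot\log k\cdot\nu_k(G^*))$ for $k>1$.

A path shows that the factor $\log n$ is sometimes needed. However, a star has the same verification number as a path and needs only one intervention. So a bound in terms of $n$, $k$ and $\nu_k$ does not tell us whether an algorithm does well on the graph at hand. We therefore compare against the optimum itself.

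**Definition 1 (Optimal search cost).** Fix an essential graph and $k\ge1$. A *strategy* adaptively performs interventions of size at most $k$ until all edges are oriented. $\mathrm{OPT}_k$ is the minimum, over randomized strategies, of the maximum over $G\in[G^*]$ of the expected number of interventions. $\mathrm{OPT}^{\det}_k$ is the same minimum over deterministic strategies.

Clearly $\nu_k(G^*)\le\mathrm{OPT}_k\le\mathrm{OPT}_k^{\det}$.

**Contributions.** In both results, $k$ is part of the input and the essential graph is arbitrary.

1. **Randomized search.** We give a polynomial time $O((\log\log n)^2)$-approximation to $\mathrm{OPT}_k$. To our knowledge, no published algorithm achieves a ratio $o(\log n)$ in this generality.
2. **Deterministic search.** We give a quasi-polynomial time $O(1)$-approximation to $\mathrm{OPT}_k^{\det}$.

**Outline.** Section 2 fixes notation and reviews earlier work. Section 3 states the results and Section 4 explains the ideas. The appendices contain the full proofs.

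## 2 Preliminaries and related work

Logarithms are base 2. We assume $n\ge16$, and write $L=\lceil\log n\rceil$ and $\ell=\log\log n$. Let $U$ be the chordal graph formed by the undirected edges of $\mathcal E(G^*)$. We assume it has an edge.

**Graph notions.** We identify vertex sets with induced subgraphs and write $\omega(H)$ for the clique number. An *orientation* is always acyclic and free of v-structures, so every parent set $Pa(v)$ is a clique. An orientation orders each clique linearly, and has a unique source if the graph is connected.

A chordal graph has at most $n$ maximal cliques. They are the *nodes* of a *clique tree*, in which the nodes containing any given vertex form a subtree [BP93]. We use the following standard facts. Each has a polynomial time construction.

- **(C1)** List the nodes so that every prefix is connected, and order the vertices by first appearance, breaking ties arbitrarily. This order defines an orientation. In particular, any clique can be placed first, in any order.
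- **(C2)** In a family of subtrees of a tree, the maximum number of disjoint members equals the minimum number of nodes meeting all members (see [Gav72]).
- **(C3)** Call a set of nodes in a rooted tree *closed* if it is closed under lowest common ancestors. Each component left by deleting a closed set has at most two neighbours in it. After adding a node to a closed set, at most one more node restores closedness.
- **(C4)** For a vertex set $B$ and an integer $b\ge1$, there are at most $2b$ maximal cliques with the following property. Every component left by deleting them has at most $|B|/b$ vertices of $B$, and its neighbourhood lies in the union of at most two of them. (Repeatedly cut off a deepest subtree holding more than $|B|/b$ remaining vertices of $B$, then apply (C3).)

**Interventions and cells.** An intervention $S$ *separates* an edge if it contains exactly one endpoint.

**Definition 2 (Cell).** A *cell* of an orientation is a nonempty connected vertex set $Y$ whose vertices all have the same parents outside $Y$. We call these the *parents of $Y$*.

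**Fact 3 ([HB12, HB14]).** The DAGs in $[G^*]$ correspond to the orientations of $U$. Those consistent with a set of interventions are the ones that agree with $G^*$ on all separated edges. The edges whose direction is still undetermined form vertex-disjoint connected induced subgraphs, the chain components. Each chain component is a cell, and they can be computed in polynomial time.

We call the current chain components *pieces*. A piece is *nontrivial* if it has an edge. To *probe* a set $S$ is to partition it into $\lceil|S|/k\rceil$ interventions and perform them. After a probe, every piece lies inside $S$ or avoids $S$.

### 2.1 Related work

**Bounds against the verification number.** Lower bounds on $\nu_1$ were given in [SMG+20, PSS22]. The algorithm of [CSB22] was extended to subset search, vertex costs and limited adaptivity [CS23a, CS23b, CS23c], and to search with advice [CGB23]. For full search on general graphs, the worst case ratios in these works are at least logarithmic.

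**Special graphs and unbounded size.** For trees, [GKS+19] come within a constant factor of the Bayes-optimal strategy. For cliques, [SKDV15] show that deterministic strategies need a separating system. Without a size bound, $\lceil\log\omega(U)\rceil$ interventions are optimal deterministically [HB14], and $O(\log\log n)$ suffice in expectation [HLV14].

**Ideas we build on.**

- Summing a lower bound over the current pieces is from [CSB22].
- Closed node sets were used to obtain polynomially many subproblems in tree search by [BCI+20, BK22].
- Our nested packings resemble the obstructions to small tree-depth in [GHT12].
- Random pivots inside a clique appear in [SZU23].
- Our two finishing steps adapt [HLV14] and [SKDV15].
- Appendix C uses covered edge reversals [Chi95] and the count of clique sinks from [PSS22].

## 3 Results

### 3.1 Randomized search

**Theorem 4.** Fix an essential graph and $k\ge1$. Algorithm 1 runs in polynomial time and always recovers $G^*$. For every $G^*$ in the class, its expected number of interventions is
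$$O\big(\mathrm{OPT}_k\cdot(\log\log n+\log^2\min\{\mathrm{OPT}_k,\log n\})\big)\subseteq O\big((\log\log n)^2\cdot\mathrm{OPT}_k\big).$$

A sharper analysis of [CSB22] cannot give this. On a path with $k=\lceil\sqrt n\rceil$, a constant number of interventions suffices: take evenly spaced vertices, then alternate vertices of the remaining subpath. The algorithm of [CSB22] needs $\Omega(\log n)$ there.

Randomness is also necessary. On a clique with $k=n/2$ we have $\mathrm{OPT}_k^{\det}\ge\log n$, while $\mathrm{OPT}_k=O(\log\log n)$ [HB14, HLV14].

### 3.2 Deterministic search

**Theorem 5.** Fix an essential graph and $k\ge1$. A deterministic algorithm recovers $G^*$ in time $2^{(\log n)^{O(1)}}$ using $O(\mathrm{OPT}_k^{\det})$ interventions. The hidden constant is absolute.

Both theorems also give bounds against the verification number.

**Corollary 6.** Fix an essential graph and $k$. Suppose some strategy uses at most $\rho\cdot\nu_k(G)$ interventions in expectation for all $G\in[G^*]$. Then Algorithm 1 uses $O((\log\log n)^2\rho\cdot\nu_k(G^*))$ interventions in expectation. If that strategy is deterministic, the algorithm of Theorem 5 uses $O(\rho\cdot\nu_k(G^*))$.

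*Proof.* We have $\lceil\nu_1/k\rceil\le\nu_k\le\lceil\nu_1/k\rceil+1$ [CSB22], and $\nu_1$ varies by a factor of at most 2 within a class [CGB23]. So $\nu_k(G)\le3\nu_k(G^*)$ for all $G\in[G^*]$, and the relevant optimum is at most $3\rho\,\nu_k(G^*)$. ∎

Interleaving Algorithm 1 with the algorithm of [CSB22] keeps both guarantees, in polynomial time, at the price of a factor 2.

## 4 Overview of techniques

### 4.1 Randomized search

Suppose a piece contains $b$ disjoint sets, each of which could be a cell. An adversary can pick one at random and recurse inside it. Intervening on far fewer than $b$ vertices then uncovers only about one level of the recursion.

Conversely, if the hardest candidate cells cannot be packed in this way, then by (C2) a few cliques meet all of them. To make this efficient, we consider only polynomially many candidate cells.

**Definition 7 (Regions).** Fix a rooted clique tree of a connected chordal graph $H$. For a set $\mathcal A$ of nodes with union $A$, delete every tree edge $MM'$ with $M\cap A\ne M'\cap A$. For each remaining subtree $\mathcal S$, the components of $(\bigcup\mathcal S)\setminus A$ are *$\mathcal A$-regions*. Let $\mathcal F(H)$ be the set of all $\mathcal A$-regions with $|\mathcal A|\le2$.

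Thus $H\in\mathcal F(H)$ and $|\mathcal F(H)|=O(n^4)$. A *packing* is a family of members of $\mathcal F(H)$ such that no node meets two of them.

**Definition 8 (Rank and weight).** Let $b\ge2$ and $Y\in\mathcal F(H)$. If $|Y|=1$, set $\mathrm{rk}_b(Y)=0$. Otherwise, $\mathrm{rk}_b(Y)$ is the largest $r\ge1$ such that either $r=1$, or $Y$ contains a packing of $b$ members with $\mathrm{rk}_b\ge r-1$.

Given a guess $T\ge1$ for $\mathrm{OPT}_k$, put $t=\min\{2T,L\}$. The *weight* $w(H)$ of a nontrivial $H$ is the largest of the following numbers:

- $\omega(H)$;
- $\mathrm{rk}_2(H)$;
- $bt$, for every $b$ with $\mathrm{rk}_b(H)>t$.

**Lemma 9 (Lower bound).** If $T\ge\mathrm{OPT}_k$, then any disjoint nontrivial cells of an orientation of $U$ have total weight at most $4kT$.

So pieces of large weight are few, and each can be given a large share of every intervention. Call a nontrivial piece *live* if none of its vertices has been probed. The algorithm lowers the weights of the live pieces in phases.

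> **Algorithm 1** (Search via nested packings)
>
> 1. For $T=1,2,4,\dots$, while a live piece exists, run (a) and (b) with $t=\min\{2T,L\}$. Before each probe, abandon this $T$ if the live pieces have total weight above $4kT$.
>    - (a) For $j=\lceil\ell\rceil,\dots,0$ and $b=2^{2^j}$, run Phase$(b^4t,\ b^2t,\ b)$.
>    - (b) For $i=\lceil\log 4t\rceil,\dots,2$, run Phase$(2^i,\ 2^{i-1},\ 2)$.
> 2. Orient the remaining pieces by Lemma 14.

**Lemma 10 (Phases).** Suppose every live piece $H$ has $w(H)<x$ and $\mathrm{rk}_b(H)\le R$. Unless $T$ is abandoned, Phase$(x,y,b)$ leaves every live piece with weight below $y$. It makes $O(R(1+\log_bx))$ probes, each of expected size $O(b^2kT/y)$.

A phase cannot afford to probe whole cliques. It uses a few rounds of random pivots to move each clique out of the pieces of large weight. Edges between probed vertices are postponed to Step 2, where they are handled all at once.

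### 4.2 Deterministic search

For a constant factor, we cannot pay separately at each scale of weights. We instead compute one recursive lower bound that adds up over pieces.

Pieces that need only polylogarithmically many queries are solved exactly by exhaustive search. In the other pieces, hitting sets replace the random pivots. They ensure that most queried vertices can be charged to the verification number.

**Conclusion and limitations.** On every essential graph and for every intervention size, one can search almost as well as the best strategy. We do not obtain a constant factor and polynomial time simultaneously, and we leave this open for general $k$. The exponent in the running time of Theorem 5 is large. All results assume ideal interventions.

## A Cells, regions and ranks

**Lemma 11 (Properties of cells).** Let $Y$ be a cell of an orientation $G$.

1. A directed path with both ends in $Y$ stays in $Y$. So $Y$ meets every clique in an interval of its order.
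2. Replacing $G[Y]$ by any orientation of $Y$ gives an orientation.
3. If a clique $K$ avoids $Y$, the vertices of $Y$ with a child in $K$ form a clique.

*Proof.* Let $P$ be the set of parents of $Y$.

(1) A path that leaves $Y$ returns through a vertex of $P$. That vertex is a parent of the path's first vertex, which gives a cycle.

(2) $P$ is the parent set of the source of $G[Y]$, so it is a clique. It is completely joined to $Y$, so all new parent sets are cliques. A directed cycle would have to leave $Y$ and return along unchanged arcs, contrary to (1).

(3) Let $y\to a$ and $y'\to a'$ with $y\neq y'$ in $Y$ and $a,a'\in K$. If $a=a'$, then $y$ and $y'$ are adjacent. Otherwise, say $a\to a'$. Then $a$ and $y'$ are adjacent, and (1) forces $y'\to a$. So $y$ and $y'$ are again adjacent. ∎

By (2), disjoint cells can be re-oriented independently. By (2) and (C1), a cell with no separated edge lies in one piece. In particular, **every strategy must intervene on some vertex of every nontrivial cell.**

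Call a cell *clear of* a node set $\mathcal A$ if it avoids $A=\bigcup\mathcal A$ and has no arc into $A$.

**Lemma 12 (Properties of regions).** Let $H$ be connected and chordal.

1. Every region is a cell of some orientation of $H$.
2. If $\mathcal A$ is closed, every $\mathcal A$-region is in $\mathcal F(H)$.
3. Fix an orientation of $H$. Every cell $Z$ clear of $\mathcal A$ lies in an $\mathcal A$-region $R_{\mathcal A}(Z)$, computable from $Z$ and its parents. If a cell $Z'\subseteq Z$ is clear of $\mathcal A'\supseteq\mathcal A$, then $R_{\mathcal A'}(Z')\subseteq R_{\mathcal A}(Z)$.

*Proof.* (1) Let the region come from the subtree $\mathcal S$, whose nodes all meet $A$ in the same set $P$. Apply (C1), listing $\mathcal S$ first and starting the vertex order with $P$. Then $\bigcup\mathcal S$ is an initial segment of the order. So each component of $(\bigcup\mathcal S)\setminus P$ is a cell with parents $P$.

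(2) A node $K\in\mathcal A$ has $K\cap A=K$, and no other node contains $K$. So all tree edges at $K$ are deleted, and $K$ yields no region.

Any other subtree lies in a component of the tree minus $\mathcal A$. Let $\mathcal A_0$ be the set of at most two neighbours of this component. For every node $M$ in the component, the clique tree property gives $M\cap A=M\cap\bigcup\mathcal A_0$. Hence $\mathcal A$ and $\mathcal A_0$ yield the same subtrees and regions there.

(3) Let $P$ be the parents of $Z$, and let $\mathcal T(Z)$ be the set of nodes that meet $Z$ and contain $P$. This is an intersection of subtrees, so it is a subtree. It covers $Z$, since $P\cup\{z\}$ is a clique for each $z\in Z$.

Every neighbour of $Z$ in $A$ belongs to $P$, so $M\cap A=P\cap A$ for all $M\in\mathcal T(Z)$. Thus $\mathcal T(Z)$ lies in one subtree $\mathcal S$ of Definition 7. Let $R_{\mathcal A}(Z)$ be the component of $(\bigcup\mathcal S)\setminus A$ containing $Z$.

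Finally, the parents of $Z'$ include $P$, so $\mathcal T(Z')\subseteq\mathcal T(Z)$. The subtrees for $\mathcal A'$ refine those for $\mathcal A$, which gives the inclusion. ∎

**Lemma 13 (Properties of ranks).** Ranks and weights are computable in polynomial time. For $Y\in\mathcal F(H)$:

1. $\mathrm{rk}_b(Y)\le L$.
2. $\mathrm{rk}_b(Y)\le4\,\mathrm{rk}_{b^4}(Y)$.
3. If $\mathrm{rk}_b(Y)=r\ge1$, one can find at most $b-1$ nodes that together meet every member $Y'\subseteq Y$ with $\mathrm{rk}_b(Y')\ge r$.

*Proof.* The nodes meeting a connected set form a subtree. So (C2) computes the ranks in order of increasing $|Y|$. It also gives (3), since those members contain no packing of size $b$.

Members of a packing are disjoint, so rank $r\ge1$ forces $|Y|\ge2^r$. This gives (1).

Four nested levels of packings of size $b$ form a packing of size $b^4$. By induction on $r$, $\mathrm{rk}_b\ge4r+1$ therefore implies $\mathrm{rk}_{b^4}\ge r+1$. This gives (2). ∎

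## B Randomized search

### B.1 The lower bound

*Proof of Lemma 9.* Take a strategy that uses at most $T$ interventions in expectation on every orientation. We re-orient the given cells independently at random.

For one of these cells $Z$, let $X_Z$ be the sum of $|S\cap Z|$ over all performed interventions $S$. Then $\sum_Z\mathbb E X_Z\le kT$. It suffices to choose the distribution on each $Z$ so that $\mathbb EX_Z\ge w(Z)/4$.

**Case 1: $w(Z)=\omega(Z)$.** Orient $Z$ with a maximum clique $v_1,v_2,\dots$ placed first. The pairs $\{v_{2i-1},v_{2i}\}$ are cells. So $X_Z\ge\lfloor\omega(Z)/2\rfloor\ge w(Z)/3$.

**Case 2: the weight comes from a rank $r=\mathrm{rk}_b(Z)$.** Put $Y_1=Z$. For $j<r$, choose $Y_{j+1}$ uniformly from a fixed packing of $b$ members inside $Y_j$, each of rank at least $r-j$. Then re-orient $Y_j$ by a fixed orientation in which $Y_{j+1}$ is a cell. Such an orientation is obtained by restricting the one in Lemma 12(1) to $Y_j$.

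In the end, every $Y_j$ is a nontrivial cell. The directions of the edges of $Z$ not inside $Y_j$ depend only on $Y_1,\dots,Y_j$.

At any time, let $d$ be the least index such that no intervention has met $Y_d$, or $r+1$ if there is none. During the run, $d$ rises from $1$ to $r+1$.

At a given step with $d\le r$, condition on the strategy's coins, the orientations of the other cells, $d$, and $Y_1,\dots,Y_d$. All continuations $Y_{d+1},Y_{d+2},\dots$ produce the same history so far. So they are still uniformly distributed, and the next intervention $S$ is determined.

Let $s=|S\cap Z|$. The $b^j$ candidates for $Y_{d+j}$ are disjoint, so $S$ meets $Y_{d+j}$ with probability at most $s/b^j$. The expected increase of $d$ is therefore at most
$$\sum_{j\ge0}\min\{1,s/b^j\}\le\min\{2s,\ 1+2s/b\}.$$
Summing over all steps gives
$$r\le2\,\mathbb EX_Z\qquad\text{and}\qquad r\le T+\tfrac2b\,\mathbb EX_Z.$$

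If $w(Z)=\mathrm{rk}_2(Z)$, the first inequality suffices. Otherwise $w(Z)=bt$ and $r>t$. Lemma 13(1) then forces $t=2T$, and the second inequality gives $\mathbb EX_Z\ge bT/2=w(Z)/4$. ∎

### B.2 One phase

*Proof of Lemma 10.* Call a live piece *active* if its weight is at least $y$. The phase probes only inside active pieces. Before each probe there are at most $4kT/y$ of them.

**Avoiding cliques.** Suppose each active piece is given at most $2b$ cliques of size at most $x$, which its sub-pieces inherit. The following subroutine makes every active piece avoid its cliques.

1. Repeat $\lceil2\log_bx\rceil$ times. Each active piece $Z$ samples $2b$ vertices, uniformly with replacement, from $K\cap Z$ for each of its cliques $K$ that it meets. Probe the union of all samples.
2. Probe the union of all remaining sets $K\cap Z$ with $Z$ active.

Each probe in Step 1 has size $O(b^2kT/y)$.

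For Step 2, consider one repetition with $|K\cap Z|=s$. By Lemma 11(1), two vertices of $K\cap Z$, possibly equal, remain in a common live piece only if the closed interval between them has no sample. The expected number of such ordered pairs is at most
$$2s\sum_{d=1}^{s}(1-d/s)^{2b}\le\frac{2s^2}{2b+1}\le\frac{s^2}b.$$
Thus $\sum_Z|K\cap Z|^2$, taken over the active pieces that inherit $K$, shrinks in expectation by a factor $b$ per repetition. It starts at most $x^2$. So each clique contributes at most one vertex to Step 2 in expectation.

**The phase.** Let $H$ be a piece that is active at the start. For all its sub-pieces, we take regions and their ranks in $\mathcal F(H)$. Every active $Z\subseteq H$ carries a closed node set $\mathcal A$ of which it is clear. Initially $\mathcal A=\emptyset$ and $R_{\mathcal A}(H)=H$. All active pieces repeat the following steps in parallel.

1. Apply Lemma 13(3) to $R_{\mathcal A}(Z)$. Add the resulting nodes to $\mathcal A$ and take the closure $\mathcal A'$. By (C3), this adds at most $2b$ nodes.
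2. Make all active sub-pieces avoid the new nodes.
3. For each active sub-piece and each new node $K$, take the vertices of the sub-piece that have a child in $K$. This set is known, and it is a clique by Lemma 11(3). Make all active sub-pieces avoid these cliques.

All cliques involved have size at most $\omega(H)<x$. Afterwards, every active $Z'\subseteq Z$ is clear of $\mathcal A'$. By Lemma 12, $R_{\mathcal A'}(Z')$ is a member of $\mathcal F(H)$ inside $R_{\mathcal A}(Z)$. It avoids the new nodes, so its rank is strictly smaller.

A region containing a live piece has rank at least 1. Hence no active piece remains after $R$ repetitions. ∎

### B.3 Finishing

**Lemma 14.** If the nontrivial pieces have $N$ vertices in total, they can be oriented in polynomial time with $O(N/k+\ell)$ interventions in expectation.

*Proof.* For $\lceil\log L\rceil$ rounds, probe a set containing each vertex of each nontrivial piece independently with probability $1/2$. Let $\omega'$ be the largest clique size in a remaining piece. Properly colour the nontrivial pieces with $\omega'$ colours. For each of the $\lceil\log\omega'\rceil$ bits, probe the vertices whose colour has that bit set. This separates all remaining edges.

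Let $N_i$ be the number of vertices in nontrivial pieces after $i$ rounds. At least half of them have a parent in their own piece. By Lemma 11(1), such a vertex shares its piece with its last parent. The edge to the last parent stays unseparated for $i$ rounds with probability at most $2^{-i}$. So $\mathbb EN_i\le2N/2^i$. Since $\lceil\log\omega'\rceil\le L$, all probes together have expected total size $O(N)$.

If $\omega'\ge3L$, then by Lemma 11(1) some maximal clique of $U$ has $3L$ consecutive vertices that got the same coin in round one. This has probability at most $n^22^{1-3L}\le2/n$. So the expected number of probes is $O(\ell)$. ∎

*Proof of Theorem 4.* Fix $T$. All weights are at most $nt$, so the first phase has the required weight bound. Each phase then supplies the weight bound for the next.

In Step 1(a), $w(H)<b^4t$ implies $\mathrm{rk}_{b^4}(H)\le t$. So $\mathrm{rk}_b(H)\le4t$ by Lemma 13(2). By Lemma 10, phase $j$ makes $O(t(1+2^{-j}\log t))$ probes of expected size $O(kT/t)$. Summed over $j$, this is $O(t\ell)$ probes of expected total size $O(kT\ell)$.

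In Step 1(b), $\mathrm{rk}_2(H)<2^i$. So phase $i$ makes $O(i2^i)$ probes of expected size $O(kT/2^i)$. Summed over $i$, this is $O(t\log t)$ probes of expected total size $O(kT\log^2t)$. No live piece survives the last phase, because live pieces have weight at least 2.

A probe of size $s$ costs at most $1+s/k$ interventions. So guess $T$ costs $O(T(\ell+\log^2t))$ in expectation, whether or not it is abandoned. By Lemma 9, a guess $T\ge\mathrm{OPT}_k$ is never abandoned. Summing over the guesses gives the claimed bound for Step 1.

In Step 2, every vertex in a nontrivial piece has already been probed. So Lemma 14 gives the same bound. ∎

## C Deterministic search

We first work with *batches* of atomic interventions, which we call *queries*. Let $q(H,t)$ be the least worst case number of queries with which a deterministic strategy orients $H$ in at most $t$ batches. Let $\Pi(G,B)$ be the partition into pieces after querying $B$ under the orientation $G$.

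Induction on $t$ shows that $q$ is additive over components and that
$$q(H,t)=\min_B\Big(|B|+\max_G\sum_{Z\in\Pi(G,B)}q(Z,t-1)\Big).$$

Let $B^*$ attain this minimum, and let $Z_1,Z_2,\dots$ be disjoint cells of one orientation of $H$. On the re-orientations of these cells, an optimal strategy for $H$ acts as a strategy for their disjoint union. Hence
$$\sum_iq(Z_i,t_i)\le q(H,t),\tag{1}$$
where $t_i=t$ is always allowed, and $t_i=t-1$ is allowed if $Z_i$ avoids $B^*$. As in Case 1 of Lemma 9, we also have $q(H,t)\ge\lfloor\omega(H)/2\rfloor$.

### C.1 Tails and centres

Write $Fa(v)=Pa(v)\cup\{v\}$, and let $D(v)$ consist of $v$ and its descendants. An arc $u\to v$ is *covered* if $Pa(v)=Fa(u)$. Call $v$ a *tail* if $Fa(v)$ is not a maximal clique.

The non-tails are exactly the last vertices of the maximal cliques. So the number $\tau(H)$ of tails does not depend on the orientation. At least $\tau(H)/2$ queries are needed to orient $H$ [PSS22]. If $Y$ is a cell of $G$, every tail of $G[Y]$ is a tail of $G$.

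Call a set *major* if it holds more than half of the tails.

**Lemma 15.** Fix an orientation of a connected nontrivial graph $H$.

1. Every tail has an outgoing covered arc.
2. If $v$ has no incoming covered arc, then $Pa(v)$ is empty or is the intersection of two maximal cliques.
3. There is a unique vertex $c$, the *centre*, for which $D(c)$ is inclusion-minimal among the major sets $D(v)$. Every connected major set meets $Fa(c)$, and every major cell contains $c$.
4. After any queries, the piece containing $c$ can be computed.

*Proof.* First, $D(v)$ is the component of $H-Pa(v)$ containing $v$. Indeed, an outside neighbour of $y\in D(v)\setminus\{v\}$ is a parent of $y$. It is then adjacent to, and so a parent of, each parent of $y$ in $D(v)$. By induction it is a parent of $v$. It follows that two sets $D(u),D(v)$ that meet or are adjacent are nested.

(1) If $u$ is a tail, some $v$ has $Fa(u)\subseteq Pa(v)$. Take the first such $v$ in a topological order. Any further parent of $v$ would be an earlier such vertex.

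(2) Let $u$ be the last parent of $v$, so $Pa(v)\subsetneq Fa(u)$. A maximal clique containing $Fa(v)$ lies in $Pa(v)\cup D(v)$. One containing $Fa(u)$ has a vertex outside this set, so it avoids $D(v)$. Their intersection is $Pa(v)$.

(3) The major sets $D(v)$ pairwise meet, so they form a chain. A connected set avoiding $Fa(c)$ lies outside $D(c)$ or inside some $D(v)\subsetneq D(c)$, so it is not major. A major cell meets $D(c)$, and its source $x$ has $c\in D(x)$. So it contains $c$ by Lemma 11(1).

(4) The answers determine which piece holds the last vertex of each maximal clique, and hence the number of tails in each piece. They also determine the descendant set of each piece, which is a union of pieces. The piece containing $c$ is the one with the smallest major descendant set. ∎

**Lemma 16 (Nets).** For a clique $K$ of $U$ and an integer $g\ge1$, one can compute a *$g$-net* $N\subseteq K$ of size $O(|K|L/g)$ with the following property. In every orientation of $U$, each interval of $K$ avoiding $N$ has at most $g$ non-tails.

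*Proof.* Consider the at most $n^2$ sets $K\cap(M\setminus M')$ of size at least $g$, where $M,M'$ are maximal cliques. Hit them greedily. Each step hits at least a $g/|K|$ fraction of the remaining sets, which gives the size bound.

Let $a$ and $a'$ be the first and last non-tails of an interval avoiding $N$. The set $K\cap(Fa(a')\setminus Fa(a))$ consists of the vertices after $a$ up to $a'$. It avoids $N$, so it has fewer than $g$ elements. ∎

### C.2 Canonical partitions

Number the vertices, and let $H$ be a connected nontrivial induced subgraph of $U$. Call a set *canonical* if it has the form $S\cup\{a\in M\cap A:a<i\}$, where, within $H$:

- $S$ is empty or an intersection of two maximal cliques;
- $M$ is a maximal clique;
- $A$ is a union of at most 8 maximal cliques.

Let $\Sigma(H)$ consist of the partitions $\Pi(G',A_0)$ of $H$ for which $|A_0|\le16$ and $Pa_{G'}(a)$ is canonical for all $a\in A_0$. It can be listed in polynomial time by imposing the possible answers one at a time.

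A member $Y$ of such a partition is *heavy* if $\tau(Y)>\tau(H)/2$. At most one member is heavy.

**Lemma 17.** Let $G$ be an unknown orientation of $U$. Let $\lambda\ge\lfloor\omega(H)/2\rfloor$, and let $B\subseteq H$ have size $O(\lambda L)$. With $O(1)$ batches inside $H$, one can find $\sigma\in\Sigma(H)$ such that:

- the heavy member of $\sigma$, if any, avoids $B$;
- every cell of $G[H]$ with no queried vertex lies in one member of $\sigma$.

The queries are of two types:

- (i) sets with $O(\lambda^{3/4}L^{5/4})$ non-tails of $G$ in total;
- (ii) at most 8 cliques, followed by their parents in $H$.

*Proof.* Pieces, parents, major sets and the centre $c$ refer to $G[H]$.

**Locating the centre.** Put $b=\lfloor|B|^{1/4}\rfloor+1$, $g=\lceil\sqrt\lambda\rceil$ and $C_0=H$. For $i=1,\dots,4$, apply (C4) to $C_{i-1}$ and $B\cap C_{i-1}$. Query a $g$-net of each resulting clique. Then query all vertices of these cliques that lie in the piece containing $c$.

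By Lemmas 11(1) and 16, this involves $O(b(\lambda L/g+g))$ non-tails of $G$, which is the bound in (i).

If $c$ has been queried, stop and let $A$ be a maximal clique containing $Fa(c)$. Otherwise, the piece containing $c$ lies in one component $C_i$ left by deleting the cliques from $C_{i-1}$.

If we never stop, then $C_4$ avoids $B$, and its neighbourhood lies in a union $A$ of at most 8 maximal cliques of $H$. Moreover $Fa(c)\subseteq C_4\cup A$. In both cases, Lemma 15(3) shows:
$$\text{every connected major set that avoids }A\text{ also avoids }B.\tag{2}$$

Now query $A$, and then all parents of $A$. It suffices to show that a suitable $\sigma$ exists, since we can test each member of $\Sigma(H)$ against the observed pieces.

**Sorting covered arcs.** Starting from $G[H]$, repeatedly reverse a covered arc $u\to a$ with $a\in A$ and either $u\notin A$ or $u>a$. No edge is reversed twice, so this ends in an orientation $G'$.

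Only queried vertices change their parents, so unqueried cells remain cells. A vertex outside $A$ is a tail just before its first change. Hence tails of $G'$ outside $A$ are tails of $G[H]$.

For $a\in A$, take a maximal path of covered arcs of $G'$ through $a$. By Lemma 15, its last vertex $z$ has $Fa(z)=M$ for a maximal clique $M$. Also, the parent set $S$ of its first vertex is empty or an intersection of two maximal cliques. Along the path, the vertices of $A$ come first and in increasing order. Thus $Pa_{G'}(a)=S\cup\{a'\in M\cap A:a'<a\}$ is canonical.

**Choosing the partition.** Let $c'$ be the centre of $G'$. Each of the cliques forming $A$ has a prefix of vertices $a$ with $c'\in D(a)$ in $G'$. Put the last vertex of this prefix and the first vertex after it into $A_0$, when they exist.

Then $\sigma=\Pi(G',A_0)$ is in $\Sigma(H)$, and every unqueried cell lies in one member.

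A heavy member $Y$ is a major cell of $G'$. So it contains $c'$, and it avoids $A_0$. It also avoids $A$:

- If it contained a vertex of a prefix, it would contain the last vertex of that prefix, by Lemma 11(1).
- If it contained a vertex after a prefix, the first vertex after that prefix would be a parent of $Y$, and hence of $c'$.

Both are impossible. Therefore $Y$ is also major in $G[H]$, and (2) shows that it avoids $B$. ∎

### C.3 Search in batches

We define a lower bound $\mathrm{val}(H,s)$ on $q(H,s)$. It is $0$ if $H$ is a single vertex, and $\infty$ if $H$ is nontrivial and $s=0$.

Otherwise, give each $\sigma\in\Sigma(H)$ the cost $\sum_{Z\in\sigma}\mathrm{val}(Z,s_Z)$, where $s_Z=s-1$ if $Z$ is heavy and $s_Z=s$ if not. Let $\mathrm{val}(H,s)$ be the least integer $\lambda\ge\lfloor\omega(H)/2\rfloor$ such that:

- every $\sigma$ of cost above $\lambda$ has a heavy member;
- the greedy hitting set $B$ for these heavy members has size at most $\lambda(1+\ln|\Sigma(H)|)$.

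Each recursive call on a nontrivial graph lowers $s+\lfloor\log\tau\rfloor$. So the computation takes time $n^{O(L)}$ when $s\le L$.

By induction, $\mathrm{val}(H,s)\le q(H,s)$. Indeed, (1) shows that every $\sigma$ of cost above $q(H,s)$ has a heavy member meeting $B^*$. Since $|B^*|\le q(H,s)$, the standard guarantee for greedy hitting sets shows that $\lambda=q(H,s)$ qualifies.

**Lemma 18.** Let $t\ge1$, $Q=q(U,t)$ and $\omega=\omega(U)$. A deterministic quasi-polynomial time algorithm orients $U$ in $O(t+\log\omega)$ batches with $O(Q)$ queries.

*Proof.* **Preparation.** Apply (C4) to the tails of an arbitrary orientation, with $b=\lceil\tau(U)/\omega\rceil$. Query the resulting cliques, at cost $O(Q)$.

A remaining component $C$ has at most $\omega$ of these tails and at most $2\omega$ neighbours. In any orientation, a maximal clique meeting $C$ ends in $C$ or at one of these neighbours, and distinct maximal cliques end at distinct vertices. So $C$ has at most $3\omega$ tails in every orientation. Hence all pieces now have $\tau\le3\omega$.

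**The plan.** We maintain a partition into *parts*, each with a clock. Initially the parts are the pieces, with clock $t_0=\min\{t,L\}$.

In each stage, every nontrivial part $H$ with clock $s$ computes $\lambda=\mathrm{val}(H,s)$ and the associated set $B$, and runs Lemma 17. It is replaced by the members $Z$ of $\sigma$, with clocks $s_Z$.

By the choice of $B$, the partition $\sigma$ has cost at most $\lambda$. So the total value of the parts never exceeds $q(U,t_0)$. This is $O(LQ)$, because $L$ batches of clique separators orient $U$ at cost $O(Q)$ each [CSB22].

In particular, all values are finite, so nontrivial parts have positive clocks. The plan therefore ends after $O(t_0+\log\omega)\subseteq O(L)$ stages. Throughout, every cell with no vertex queried by the preparation or the plan lies in one part.

**Executing the plan.** Call an actual piece $Z$ *small* if $q(Z,t)\le L^{12}$, and *large* otherwise. By (1), there are at most $Q/L^{12}$ large pieces at any time.

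Exhaustive search recognizes a small piece and finds its optimal strategy in quasi-polynomial time. This is because a small piece has clique number $O(L^{12})$, so each of its at most $L^{12}$ queries has $n2^{O(L^{12})}$ possible answers.

As soon as a small piece appears, we *freeze* it and fix an arbitrary orientation of it. We use this orientation to answer the plan's queries inside it, at no cost. Let $\tilde G$ be the true orientation with all frozen pieces re-oriented in this way. The plan runs exactly as it would on $\tilde G$. At the start of each stage, every large piece lies in one part.

No vertex is actually queried twice. So tails of $\tilde G$ cost at most $\tau(U)\le2Q$ in total. It remains to bound the non-tails by $O(Q/L)$ per stage.

*Type (i).* Only parts containing a large piece incur any cost. Each contributes $O(\lambda^{3/4}L^{5/4})\subseteq O(\lambda/L^2+L^{11})$ non-tails. The sum over these parts is $O(Q/L)$.

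*Type (ii).* Handle the at most 16 sets of each part one after another. By Lemma 11(3), each meets a large piece $Z$ in a clique $K$. First query an $L^2$-net of $K$, at cost $O(\omega(Z)/L)$. These costs sum to $O(Q/L)$. Then query the rest of $K$ inside the pieces that are still large. By Lemma 16, each such piece contributes at most $L^2$ non-tails, which again sums to $O(Q/L)$.

When the plan ends, all parts are single vertices, so no large piece remains. Finally, run the optimal strategies of all frozen pieces in parallel. By (1), this takes $t$ batches and at most $Q$ queries. ∎

### C.4 From batches to bounded size interventions

Suppose the nontrivial pieces are cliques. The adversary of [SKDV15] keeps each clique divided into ordered classes. At every intervention, it splits each class and puts the intervened vertices first. A strategy must continue until all classes are singletons.

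So a deterministic strategy with $T$ interventions yields labels in $\{0,1\}^T$ that are distinct within each clique and have at most $kT$ ones in total. A maximum clique of $U$ can be a cell, so in particular $d:=\lceil\log\omega\rceil\le\mathrm{OPT}_k^{\det}$, where $\omega=\omega(U)$.

**Lemma 19.** If the nontrivial pieces have $N$ vertices in total, they can be oriented deterministically in polynomial time with $O(N/k+\mathrm{OPT}_k^{\det})$ interventions.

*Proof.* If $N>\omega d$, apply (C4) with $b=\lceil N/(\omega d)\rceil$. This gives a set $S$ of $O(N/d)$ vertices whose removal leaves components of size at most $\omega d$. Probe $S$, and then the $d$ subsets of $S$ given by the bits of a proper colouring. All pieces now have at most $\omega d$ vertices.

Next, in each piece that is not a clique, choose a clique whose removal leaves components of at most half its size [GRE84]. Probe the union of these cliques. After $O(d)$ repetitions, all pieces are cliques, and no vertex was chosen twice. The cost so far is $O(N/k+d)$.

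Finally, find the least $T$ for which labels as above exist. To test a value of $T$, give each clique the strings with the fewest ones. The cliques are disjoint cells, so $T\le\mathrm{OPT}_k^{\det}$. Probing the $T$ coordinates separates all remaining edges with at most $2T$ interventions. ∎

*Proof of Theorem 5.* If $T\ge\mathrm{OPT}_k^{\det}$, then $q(U,T)\le kT$, since each intervention can be replaced by a batch of queries on its vertices.

For $T=d,2d,4d,\dots$, run Lemma 18 afresh with $t=T$. Stop a run before it exceeds $CkT$ queries, where $C$ is the constant in that lemma. Some run with $T\le2\,\mathrm{OPT}_k^{\det}$ completes.

To simulate a batch, probe its previously unqueried vertices and fix an arbitrary orientation of each piece inside the probed set. This gives a direction to every edge at the batch. By Lemma 11(2), all answers in a run are consistent with one orientation of $U$. A run has $O(T)$ batches and $O(kT)$ queries, so it costs $O(T)$ interventions.

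After a completed run, every nontrivial piece consists of probed vertices. Otherwise it could be re-oriented without changing any answer. Lemma 19 with $N=O(kT)$ finishes the search, and the total cost is $O(\mathrm{OPT}_k^{\det})$. ∎
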